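# Linear time-periodic dynamical systems: Simultaneous $\mathsf H_2$ reduction of states and harmonics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reduced model of a linear time-periodic (LTP) system has two costs: its number of states, and the amount of data needed to describe its time-varying coefficients. Methods based on the Floquet–Fourier form control the second cost, while methods with time-varying bases aim at the first.

We show that for single-input/single-output systems and the $\mathsf H_2$ norm, the two costs can be made small together. Suppose that a system is within relative error $\varepsilon$ of some LTP model of order $r$, and also of its own truncation to $N$ harmonics. Then it is within $C\varepsilon$ of a stable LTP model of order $4r$ ($8r$ if a real system is to have a real model) with piecewise polynomial coefficients. Each coefficient is described by $N\,\mathrm{polylog}(r(1+\kappa)/\varepsilon)$ numbers, where $\kappa$ measures stiffness and $C$ is absolute. A second bound, $Nr^2\,\mathrm{polylog}(r/\varepsilon)$, holds regardless of stiffness. This is an existence theorem, with no claim about computational cost. It has no counterpart in Floquet–Fourier form: for any prescribed number of retained Fourier coefficients, however selected, some such systems need on the order of $rN/\log(1/\varepsilon)$ states.

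*AMS Subject Classification:* 93A15, 93C05, 41A15, 47B35

## 1. Introduction

This paper concerns the approximation of single-input/single-output (SISO) linear time-periodic (LTP) systems by state-space models

$$\dot{\mathbf x}(t)=\mathbf A(t)\mathbf x(t)+\mathbf b(t)u(t),\qquad y(t)=\mathbf c^T(t)\mathbf x(t).\tag{1}$$

A *model of order $r$* is an exponentially stable system (1) with $\mathbf x(t)\in\mathbb C^r$ and bounded, measurable, $T$-periodic coefficients. The system $\mathcal G$ to be approximated may be a model of large order, or any causal $T$-periodic system with finite $\mathsf H_2$ norm $\|\mathcal G\|$.

In contrast to the linear time-invariant (LTI) case, small order does not make (1) a small object, because its coefficients are functions that must be stored. There are accordingly two measures of compressibility. The first is $e_r(\mathcal G)$, the $\mathsf H_2$ distance from $\mathcal G$ to the models of order $r$, with no restriction on how their coefficients vary. The second is $\delta_N(\mathcal G)$, the error made by keeping the harmonics $|k|\le N$ of the impulse response, with no restriction on the order.

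Magruder, Gugercin and Beattie [1] reduce states and harmonics together. They pass to Floquet coordinates, truncate the Fourier series of $\mathbf b$ and $\mathbf c$, and reduce an associated LTI system. They leave open how the retained Fourier coefficients should be selected. They also note that time-varying bases may be more accurate, but are expensive for stiff systems, which require many time samples. One question lies behind both remarks: can a reduced model have nearly the least possible order and also have coefficients hardly more complicated than $N$ harmonics? The two requirements interfere, since truncating harmonics can increase the order and reducing the order can create harmonics.

We answer this question affirmatively. Suppose that $e_r(\mathcal G)$ and $\delta_N(\mathcal G)$ are at most $\varepsilon\|\mathcal G\|$, with $\varepsilon\le\frac12$, and put $L=\log(r/\varepsilon)$. Theorem 4.3 gives a model of order $4r$ and error $C\varepsilon\|\mathcal G\|$ whose coefficients are piecewise polynomials of degree $CL$ with at most

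$$CNL^{11}\min\{r,\;L+\log(1+\kappa)\}^2\tag{2}$$

pieces per period. Here $C$ is absolute and $\kappa\in[0,\infty]$ is the stiffness defined in Section 2.3. Nothing depends on the order of $\mathcal G$ or on a Floquet transformation. If $Cr\log(1/\varepsilon)$ states are allowed, then $14N$ pieces suffice (Theorem 4.4). Linear growth in $N$ is the natural count, since the order-one systems $e^{-(t-\tau)}b(\tau)$, with $b$ a trigonometric polynomial of degree at most $N$, already form a space of dimension $2N+1$.

Theorem 5.1 shows that the state matrix must be allowed to vary. With a constant state matrix and any prescribed number of Fourier coefficients, the necessary order can be larger by a factor proportional to $N/\log(1/\varepsilon)$, however the coefficients are selected.

## 2. Background

### 2.1. Previous work on the reduction of LTP systems

The harmonic description of LTP systems goes back to Wereley and Hall [2]. Zhou and Hagiwara [3] and Sandberg et al. [4] study its truncation. Reduced models with a constant state matrix are produced by the Krylov methods of Roychowdhury [5], by the method of [1], and by the partial Floquet transformations of Bender and Beattie [6]. The error bound of [1] is a Fourier truncation error plus $\sqrt{2N+1}$ times an LTI reduction error. It does not compare the result with $e_r(\mathcal G)$.

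Time-varying bases are used in balanced truncation [7, 8, 9], in Hankel-norm approximation [10], and in the finite-horizon $\mathsf H_2$ iteration of Das et al. [11]. To our knowledge, no earlier result bounds the complexity of the coefficients of a near-optimal model in terms of the harmonic content of the system. The closest analogue we know is static: Kressner and Lam [12] obtain quasi-optimal low-rank approximations of a parameter-dependent matrix from parameter-independent sketches. In our problem the low-rank approximations at different times must also fit together into one stable differential equation.

Our proof uses several classical devices. The combination of Adamyan–Arov–Krein (AAK) theory with commutant lifting is familiar from $\mathsf H_\infty$ control [13, 14]. The dyadic refinement follows the pattern of Birman and Solomyak [15]. Lemma 3.7 adapts the Banach-algebra proof of Weierstrass division [16]. Lemma 4.1 is a time-varying form of the error factorization of Wolf, Panzer and Lohmann [17].

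### 2.2. Linear Time-Invariant Tools

Throughout, $C$ denotes absolute constants that may change from line to line.

Let $\mathcal W$ be the algebra of Laplace transforms $f(s)=\int e^{-s\rho}du(\rho)$ of finite complex measures on $[0,\infty)$. Let $\mathcal W_\alpha$ consist of those with $\int e^{\alpha\rho}d|u|<\infty$. When $\alpha>0$ is given, $H^2$, $H^\infty$ and $\|\cdot\|_\infty$ refer to the half-plane $\operatorname{Re}s>-\alpha$.

A *Blaschke product* $B$ of degree $k$ is a product of $k$ factors $(s+\alpha-\sigma)/(s+\alpha+\bar\sigma)$ with $\operatorname{Re}\sigma>0$. We call $\operatorname{Re}\sigma$ the *depth* of the factor. The strictly proper rational functions with the denominator of $B$ form a $k$-dimensional space $\mathcal K_B$.

A *weight* $\nu$ is the Poisson integral, on the line $\operatorname{Re}s=-\alpha$, of a nonzero finite positive measure $\mu$ on the line $\operatorname{Re}s=-\alpha/2$. Its mass $|\nu|$ equals that of $\mu$. Put $\|f\|_\nu^2=\int|f(-\alpha+i\xi)|^2\nu(\xi)\,d\xi$, and let $H^2(\nu)$ be the completion of $\mathcal W_\alpha$ in this norm. Subharmonicity and the form of the Poisson kernel give

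$$\int|f|^2d\mu\le\|f\|_\nu^2,\qquad \|f(\cdot+i\xi)\|_\nu\le C\|f\|_\nu\quad(|\xi|\le\alpha).\tag{3}$$

Since $(1+\xi^2)\nu(\xi)$ is bounded away from zero, multiplication by an outer function identifies $H^2(\nu)$ with $H^2$. The space $H^2(\nu)$ contains $H^\infty$ and carries the isometries $V_\rho f=e^{-(s+\alpha)\rho}f$, $\rho\ge0$. Every bounded operator commuting with them is multiplication by an $H^\infty$ function of the same norm.

**Theorem 2.1** (classical). *Let $T_\rho$ be a strongly continuous contraction semigroup on a Hilbert space $\mathcal Q$, tending strongly to zero. Let $X:H^2(\nu)\to\mathcal Q$ be bounded, with $XV_\rho=T_\rho X$.*

*(a) (Vectorial AAK theorem [18, 19].) If $\|Xf\|\le\|f\|_\nu$ on a subspace of codimension at most $k$, there is a Blaschke product $B$ of degree at most $k$ with $\|X(Bf)\|\le2\|f\|_\nu$ for all $f$.*

*(b) (Commutant lifting [13, 20].) Suppose that a coisometry $\pi:\mathcal E\to\mathcal Q$ intertwines a strongly continuous contraction semigroup $T'_\rho$ with $T_\rho$. Then $X=\pi X'$, where $X'V_\rho=T'_\rho X'$ and $\|X'\|=\|X\|$.*

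These are the usual statements applied to the cogenerators. In (a), $T_\rho$ is a part of a backward shift, so $X$ is a vectorial Hankel operator. In (b), one lifts to an isometric dilation of $T'_\rho$ and projects onto $\mathcal E$.

We also need a bound for rational interpolation.

**Lemma 2.2.** *Let $B$ have degree $k\ge1$. For $\phi\in H^\infty$, let $\Pi\phi$ be the element of $\mathcal K_B$ with $(\phi-\Pi\phi)/B\in H^\infty$. Then $\|\Pi\|\le2k$ on $H^\infty$. If all depths lie in $[1/\Xi,\Xi]$, then also $\|\Pi\|\le C\log(2k\Xi)$.*

*Proof.* Translate so that $\alpha=0$. Let $\|\phi\|_\infty\le1$ and $\psi=\Pi\phi/B$. Since $\psi-\phi/B\in H^\infty$, the stable transfer function $\psi(-s)$ has Hankel norm at most one. Its order is at most $k$, so $|\psi|\le2k$ on the imaginary axis by Glover's bound [14]. This is the first assertion.

For the second, we make three estimates at $s=-x+i\xi$, $x>0$.

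* Take a minimal realization of $\psi(-s)$ with observability Gramian $\mathbf I$. Its reachability Gramian is at most $\mathbf I$, and $\|\mathbf c\|^2=-2\operatorname{Re}\operatorname{tr}\mathbf A\le2k\Xi$. Its squared $\mathsf H_2$ norm is therefore at most $2k\Xi$, so $|\psi(s)|\le1$ for $x\ge k\Xi$.
* Cauchy's formula with boundary data $\phi/B$ gives $|\psi'(s)|\le1/(2x)$.
* We have $|B|\ge\frac12$ on the strip $0\le\operatorname{Re}s\le1/(8k\Xi)$. Hence $|\psi|\le4k$ there and to its left, and $|\psi'(s)|\le32k^2\Xi$.

Integrating $\psi'$ over $0\le x\le k\Xi$ proves the claim. ∎

### 2.3. Linear Time-Periodic Dynamical Systems

An LTP system is given by a causal impulse response with $g(t+T,\tau+T)=g(t,\tau)$. Put $\omega_0=2\pi/T$ and write $g(t,t-\rho)=\sum_kg_k(\rho)e^{ik\omega_0t}$. As in [1, 4],

$$\|\mathcal G\|^2=\frac1T\int_0^T\!\!\int_0^\infty|g(t,t-\rho)|^2d\rho\,dt=\sum_k\|g_k\|^2.$$

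Thus $\delta_N(\mathcal G)^2=\sum_{|k|>N}\|g_k\|^2$. We use the same norm for any causal periodic kernel. The response to an impulse at time $\tau$ is

$$h(\tau)=g(\tau+\cdot\,,\tau)\in\mathsf L_2:=L^2(0,\infty).$$

The Fourier coefficients of $h$ have norms $\|g_k\|$, and $\|\mathcal G\|^2$ is the mean of $\|h(\tau)\|^2$.

The *stiffness* of $\mathcal G\ne0$ is $\kappa=\|\partial_tg\|/(\omega_0\|\mathcal G\|)$, where the weak derivative is taken on $t>\tau$. We set $\kappa=\infty$ if this derivative is not a kernel of finite norm. For example, $g=e^{-\gamma(t-\tau)}$ has $\kappa=|\gamma|/\omega_0$.

The *transposed system* $\mathcal G^\top$ has impulse response $g(-\tau,-t)$. Transposition preserves the norm and $\delta_N$. It takes the model $(\mathbf A(t),\mathbf b(t),\mathbf c(t))$ to the model $(\mathbf A(-t)^T,\mathbf c(-t),\mathbf b(-t))$.

## 3. An $\mathsf H_2$ Analysis of LTP Systems with Finitely Many Harmonics

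In this section $0<\varepsilon\le\frac12$, $\widetilde{\mathcal G}$ is a *reference model* of order $r$, and

$$N\omega_0=1,\quad \delta_N(\mathcal G)=0,\quad 0<\|\mathcal G\|\le1,\quad \|\partial_\tau g\|\le1+\kappa,\quad \|\mathcal G-\widetilde{\mathcal G}\|\le3\varepsilon.\tag{4}$$

The fourth condition is void if $\kappa=\infty$. Thus $h$ is a trigonometric polynomial with frequencies in $[-1,1]$. A period consists of $N$ *windows*, the translates of $[-\pi,\pi]$ by multiples of $2\pi$.

### 3.1. Hankel Operators and Annihilators

Let $S_\rho$ be the left shift on $\mathsf L_2$. For $f\in\mathcal W$ with measure $u$, put

$$\Gamma(\tau)f=\int S_\rho h(\tau-\rho)\,du(\rho).$$

This is the output after time $\tau$ caused by the past input $u$. It extends to an entire function of $\tau$.

If $\kappa<\infty$, define $\Gamma_1$ in the same way from the kernel $\partial_\tau g$. Integration by parts gives $\Gamma(\tau)(sf)=\Gamma_1(\tau)f$ whenever $f,sf\in\mathcal W_\alpha$.

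Let $O_\tau\subset\mathsf L_2$ be the space of free responses of $\widetilde{\mathcal G}$ starting at time $\tau$, and put $d_\tau(f)=\operatorname{dist}(\Gamma(\tau)f,O_\tau)$. We have $\dim O_\tau\le r$ and $S_\rho O_\tau\subset O_{\tau+\rho}$. Hence

$$\Gamma(\tau+\rho)(e^{-s\rho}f)=S_\rho\Gamma(\tau)f,\qquad d_{\tau+\rho}(e^{-s\rho}f)\le d_\tau(f).\tag{5}$$

The first identity also holds for $\Gamma_1$. By (4), the mean of $d_\tau(1)^2$ is at most $9\varepsilon^2$.

Our aim is to cancel the effect of an impulse at time $\tau$ by an earlier input. That input should come from a small fixed space and depend polynomially on $\tau$.

**Definition 3.1.** An *annihilator* of order $k$ and degree $m$ on an interval $J$ is a function

$$F(\tau)=B-\sum_{i=0}^mp_i(\tau)\phi_i .$$

Here $B$ is a Blaschke product of degree at most $k$ for some $\alpha\le1/|J|$, the $\phi_i\in\mathcal K_B$ satisfy $\sum\|\phi_i\|_\infty\le\frac14$, and the $p_i$ are polynomials of degree at most $m$ with $|p_i|\le1$ on $J$. Its *residual* is $\int_J\|\Gamma(\tau)F(\tau)\|^2d\tau$.

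For $g=e^{-\gamma(t-\tau)}$ we have $\Gamma(\tau)f=f(\gamma)h(\tau)$, so the zeros of $F$ play the part of mirrored poles. The term $\sum p_i\phi_i$ lets these zeros move.

We use the parameters

$$m=\lceil C_0\log(r/\varepsilon)\rceil,\quad \Lambda=\min\{r,\,m+\log(1+\kappa)\},\quad \lambda=C_1m\Lambda,\quad K=\lambda^2m^5,\quad \eta=\frac{\lambda m}K.$$

The absolute constant $C_1\ge1$ is fixed in Lemma 3.7. Since $K\le C_1^2r^2m^7$, we can then choose $C_0$ so that

$$m\ge2,\qquad r\le2^m,\qquad Km^22^{-m}\le\varepsilon^2.\tag{6}$$

Given (6), the constants $C$ in Lemmata 3.4–3.7 do not depend on $C_0$ or $C_1$. Note that $Km^3\eta^2=1$.

### 3.2. Estimates on One Window

For positive semidefinite quadratic forms, write $p\preceq_kq$ if $p\le q$ on a subspace of codimension at most $k$. The $\mathsf H_2$ norm controls only averages over time. The following lemma lets us use such averages in rank estimates.

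**Lemma 3.2.** *If $p\preceq_kq_\sigma$ for every $\sigma$ in a probability space, and the mean $\bar q$ of the $q_\sigma$ is finite, then $p\preceq_{4k/3}4\bar q$.*

*Proof.* Suppose that $p-4\bar q$ is positive definite on a subspace of dimension $j\ge1$. Take traces on this subspace with respect to the inner product $p$. Then $\operatorname{tr}q_\sigma\ge j-k$ for every $\sigma$, while $\operatorname{tr}\bar q<j/4$. Hence $j<4k/3$. Choose such a subspace of maximal dimension, possibly zero. On its orthogonal complement with respect to $p-4\bar q$, that form is nonpositive. ∎

Fix a window and translate it to $I=[-\pi,\pi]$. With $w(\tau)=(1+\tau^2)^{-1}$, define

$$q(f)=\int_{\mathbb R}w(\tau)\Big(d_\tau(f)^2+\varepsilon^2\|\Gamma(\tau)f\|^2+\frac{\varepsilon^2}{(1+\kappa)^2}\|\Gamma_1(\tau)f\|^2\Big)d\tau,\qquad \varepsilon_I^2=q(1)>0.$$

The last term is omitted if $\kappa=\infty$. Summing over the windows of a period and using (4), we obtain

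$$\sum_I\varepsilon_I^2\le CT\varepsilon^2.\tag{7}$$

**Lemma 3.3.** *Let $\alpha\ge1$, and let $v\ge0$ be integrable with $v(\tau+\rho)\le e^{\alpha\rho}v(\tau)$ for $\rho\ge0$. Put $q_v(f)=q(f)+\int v(\tau)d_\tau(f)^2d\tau$. There is a measure $\mu$ on $\operatorname{Re}s=-\alpha/2$, with associated weight $\nu$, such that*

$$|\nu|=q_v(1),\qquad q_v(f)\le\int|f|^2d\mu\le\|f\|_\nu^2\quad(f\in\mathcal W_\alpha).$$

*Proof.* Since $w(\tau+\rho)\le e^\rho w(\tau)$, (5) gives $q_v(e^{-s\rho}f)\le e^{\alpha\rho}q_v(f)$. So multiplication by $e^{-(s+\alpha/2)\rho}$ defines a contraction semigroup $T_\rho$ on the Hilbert space obtained from $(\mathcal W,q_v)$. It is strongly continuous by dominated convergence. In that space $f=\int e^{\alpha\rho/2}T_\rho1\,du(\rho)$. Dilate $T_\rho$ to a unitary group [20], and take for $\mu$ the spectral measure of the vector $1$. ∎

**Lemma 3.4.** *There is a $q$-continuous linear map $P$ of rank at most $Crm$ on $\mathcal W$, and a holomorphic family $M(z):\mathcal W\to\mathsf L_2$, $|z|<10$, that factors through $P$ and satisfies*

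$$\|\Gamma(z)f-M(z)f\|^2\le Cq(f),\qquad \|M(z)f\|^2\le C\varepsilon^{-2}q(f)\qquad(|z|\le9).$$

*Proof.* The Fourier transform of

$$\Psi(t)=\frac{\sin3t}{\pi t}\cdot\frac{\sin t}t\cdot\Big(\frac{\sin(t/m)}{t/m}\Big)^m$$

equals one on $[-1,1]$ and vanishes outside $[-5,5]$. Let $\sigma\in[0,1]$ and $t_j=\sigma+j$. By Poisson summation, every vector-valued trigonometric polynomial $y$ with frequencies in $[-1,1]$ satisfies

$$y(z)=\sum_{j\in\mathbb Z}\Psi(z-t_j)\,y(t_j).\tag{8}$$

For $|z|\le10$ we have $|\Psi(z-t)|\le Cw(t)$, with an extra factor $2^{-m}$ if $|t|>2m+10$. By Cauchy–Schwarz and (6),

$$\sup_{|z|\le10}\|y(z)\|^2\le C\sum_{|t_j|\le2m+10}w(t_j)\|y(t_j)\|^2+C\varepsilon^2\sum_jw(t_j)\|y(t_j)\|^2.\tag{9}$$

Averaging over $\sigma$ gives, in particular,

$$\sup_{|z|\le10}\|y(z)\|^2\le C\int w\,\|y\|^2.\tag{10}$$

Let $p(f)$ be the mean of $\|\Gamma(z)f\|^2$ on $|z|=10$. Then $p\le C\varepsilon^{-2}q$ by (10), and $\|\Gamma(z)f\|^2\le Cp(f)$ for $|z|\le9$ by Cauchy's formula.

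For fixed $\sigma$, impose the at most $Crm$ linear conditions $\Gamma(t_j)f\perp O_{t_j}$ for $|t_j|\le2m+10$. Under them, $\|\Gamma(t_j)f\|=d_{t_j}(f)$ in the first sum of (9). Lemma 3.2 now gives $p\le Cq$ on a subspace of codimension at most $Crm$. In the Hilbert space obtained from $(\mathcal W,q)$, let $P$ be the orthogonal projection onto the orthogonal complement of that subspace. Put $M(z)=\Gamma(z)P$. ∎

### 3.3. Regular Intervals

Consider the dyadic subintervals $D$ of $I$ of one length $\ell$, where $2^{-m}\le\ell\le1/K$. Put $\alpha=4m/\ell$, and let $D^\circ$ be the middle half of $D$. Apply Lemma 3.3 with

$$v_D(\tau)=\ell^{-1}e^{-\alpha\operatorname{dist}(\tau,D^\circ)}$$

to obtain $\mu_D$ and $\nu_D$. Let $\nu_*=\sum_{|D|=\ell}\nu_D$, and denote its norm by $\|\cdot\|_*$. Outside $D$ we have $v_D\le Cw$, so

$$|\nu_D|\le C\varepsilon_I^2+\frac1\ell\int_Dd_\tau(1)^2d\tau,\qquad |\nu_*|\le\frac{C\varepsilon_I^2}\ell.\tag{11}$$

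Since $q\le\|\cdot\|_*^2$, the form $q$, the map $P$, and the operators $\Gamma(z)$ and $M(z)$ with $|z|\le9$ extend continuously to $H^2(\nu_*)$. Let $\mathcal M$ be the orthogonal complement of $\ker P$ in that space. Restrict $M(z)$ to $\mathcal M$ and define

$$\mathcal L(z)=\log\det\big(\mathbf I+M(z)^*M(z)\big),\qquad E(\tau)=\frac1{2\pi}\int_0^{2\pi}\mathcal L(\tau+K\ell e^{i\varphi})\,d\varphi-\mathcal L(\tau).$$

Call $\tau\in I$ *good* if $E(\tau)\le r/8$. Call $D$ *regular* if good points fill at least half of $D^\circ$.

**Lemma 3.5.** *At most $CKm^2$ intervals of length $\ell$ are irregular.*

*Proof.* The function $\mathcal L$ is subharmonic, because it is the logarithm of the squared norm of the top exterior power of $(\mathbf I,M(z))$. By Lemma 3.4, $0\le\mathcal L\le Crm^2$ on $|z|\le9$. Jensen's formula shows that its Riesz measure $\mathfrak m$ has mass at most $Crm^2$ on $|z|\le5$. It also gives

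$$E(\tau)=\int\log^+\frac{K\ell}{|z-\tau|}\,d\mathfrak m(z).$$

Hence $\int_IE\le CK\ell rm^2$, and the points that are not good have measure at most $CK\ell m^2$. Each irregular interval contains at least $\ell/4$ of this measure. ∎

The factor $r$ has cancelled in this count. This is why (2) can be polylogarithmic in $r$.

Now fix a regular interval $D$. Put

$$\nu=\nu_D+\eta^2\nu_*,\qquad \theta=\frac1{4\ell},\qquad w_D(\tau)=\ell^{-1}e^{-\alpha\operatorname{dist}(\tau,D)}.$$

Then $\eta^2\nu_*\le\nu\le2\nu_*$ and $m\theta=\alpha/16$. Writing $3D$ for the concentric interval of length $3\ell$, we have

$$w_D\le C2^mw\ \text{ on }\mathbb R,\qquad w_D\le C4^{-m}w\ \text{ outside }3D.\tag{12}$$

Let $\mathcal Y=L^2(w_D\,d\tau;\mathsf L_2)$. For $f\in H^2(\nu)$ and $\mathbf f=(f_j)_{|j|\le m}\in H^2(\nu)^{2m+1}$, define

$$(Xf)(\tau)=\Gamma(\tau)f,\qquad (\mathbf X\mathbf f)(\tau)=\sum_{|j|\le m}e^{ij\theta\tau}\,\Gamma(\tau)f_j(\cdot+ij\theta).$$

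By (3) and (12), these formulas extend from $\mathcal W_\alpha$ to bounded maps into $\mathcal Y$. By (5), both maps intertwine $V_\rho$ with the semigroup

$$(T_\rho y)(\tau)=e^{-\alpha\rho}S_\rho y(\tau-\rho),$$

which satisfies $\|T_\rho\|\le e^{-\alpha\rho/2}$. Let $\mathcal Q$ be $\mathcal Y$ with the equivalent Hilbert norm

$$\|y\|_{\mathcal Q}^2=\inf_{\mathbf f}\Big(\|y-\mathbf X\mathbf f\|_{\mathcal Y}^2+\lambda^2\sum_j\|f_j\|_\nu^2\Big).$$

This is the quotient norm for the map $\pi(y,\mathbf f)=y+\mathbf X\mathbf f$ on $\mathcal Y\oplus H^2(\lambda^2\nu)^{2m+1}$. Since $\pi$ intertwines $T_\rho\oplus V_\rho$ with $T_\rho$, the semigroup $T_\rho$ is also contractive on $\mathcal Q$.

**Lemma 3.6.** *We have $\|Xf\|_{\mathcal Q}\le C\|f\|_\nu$ on a subspace of codimension at most $3r/2$.*

*Proof.* Fix a good point $\tau_0\in D^\circ$. We first construct a holomorphic correction to $f$ near $\tau_0$.

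By the Wiener–Masani theorem [21], a continuous positive definite matrix function on a circle equals $\mathbf W^*\mathbf W$, with $\mathbf W^{\pm1}$ bounded and holomorphic inside. Apply this to $\mathbf I+M^*M$ on $|z-\tau_0|=K\ell$. For $x\in\mathcal M$ put

$$Z(z)=\mathbf W(z)^{-1}\mathbf W(\tau_0)x.$$

The holomorphic function $(Z(z),M(z)Z(z))$ has norm $\|\mathbf W(\tau_0)x\|$ on the circle, and therefore at most this norm inside. Evaluating at $\tau_0$ gives

$$\mathbf I+M(\tau_0)^*M(\tau_0)\le\mathbf W(\tau_0)^*\mathbf W(\tau_0).$$

Since $\log|\det\mathbf W|$ is harmonic, the ratio of the determinants of these matrices is $e^{E(\tau_0)}\le e^{r/8}$. So at most $r/8$ of their generalized eigenvalues exceed $e$.

Let $x$ be the orthogonal projection of $f$ onto $\mathcal M$, and put $a=\|f\|_*+\|M(\tau_0)f\|$. We have shown that $\|\mathbf W(\tau_0)x\|\le2a$ for all $f$ in a subspace of codimension at most $r/8$. Take such an $f$ and put $\chi(z)=x-Z(z)$. The Schwarz lemma gives

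$$\|\chi(z)\|_*\le\frac{Ca}K,\qquad \|M(z)(f-\chi(z))\|\le\|M(\tau_0)f\|+\frac{Ca}K\qquad(|z-\tau_0|\le8\ell).\tag{13}$$

Next we make the correction trigonometric. The function $\chi(\tau_0+4\ell\arcsin\zeta)$ is holomorphic and bounded by $Ca/K$ on $|\zeta|<1$. Take its Taylor polynomial of degree $m$ and substitute $\zeta=\sin\theta(\tau-\tau_0)$. The result is a function $\hat\chi(\tau)=\sum_{|j|\le m}e^{ij\theta\tau}\chi_j$ with

$$\sum_j\|\chi_j\|_*^2\le\sup_{\tau\in\mathbb R}\|\hat\chi(\tau)\|_*^2\le(Cma/K)^2.$$

On $3D$ we have $|\zeta|\le\frac12$, so $\|\hat\chi-\chi\|_*\le C2^{-m}a/K$ there. By (13), (6) and Lemma 3.4,

$$\|\Gamma(\tau)(f-\hat\chi(\tau))\|\le\|M(\tau_0)f\|+Cq(f)^{1/2}+Cma/K\qquad(\tau\in3D).$$

By (12), the integral of $w_D\|\Gamma(\tau)(f-\hat\chi(\tau))\|^2$ outside $3D$ is at most

$$C4^{-m}m\,\varepsilon^{-2}\Big(q(f)+\sum_jq(\chi_j)\Big)\le Cq(f)+C(ma/K)^2.$$

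Choose $f_j=\chi_j(\cdot-ij\theta)$ in the definition of $\|Xf\|_{\mathcal Q}$. By (3), $\lambda^2\sum\|f_j\|_\nu^2\le C\eta^2a^2$. Since $m/K\le\eta\le1$, we conclude that

$$\|Xf\|_{\mathcal Q}^2\le C\big(\|\Gamma(\tau_0)f\|^2+q(f)+\eta^2\|f\|_*^2\big).$$

Imposing also $\Gamma(\tau_0)f\perp O_{\tau_0}$ gives

$$\|Xf\|_{\mathcal Q}^2\preceq_{9r/8}C\big(d_{\tau_0}(f)^2+q(f)+\eta^2\|f\|_*^2\big).$$

The good points of $D^\circ$ have measure at least $\ell/4$. The mean of the right side over these points is therefore at most $C(q_{v_D}(f)+\eta^2\|f\|_*^2)\le C\|f\|_\nu^2$. Apply Lemma 3.2. ∎

### 3.4. Construction of the Annihilators

**Lemma 3.7.** *A regular interval $D$ splits into $4m$ intervals carrying annihilators of order $3r/2$ and degree $m$, with total residual at most $C\ell|\nu|$.*

*Proof.* By Lemma 3.6 and Theorem 2.1(a), there is a Blaschke product $B$ of degree at most $3r/2$ with

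$$\|X(Bf)\|_{\mathcal Q}\le C\|f\|_\nu\qquad(f\in H^2(\nu)).\tag{14}$$

*Step 1: removing extreme depths.* Suppose that $\kappa<\infty$, and put $\Xi=(1+\kappa)2^{6m}$. Write $B=B_0B_1$, where $B_0$ collects the factors whose depth lies outside $[1/\Xi,\Xi]$. Such a factor $b$, of depth $a$, satisfies

$$|b'(s)|\le\frac{2a}{(a+\alpha/2)^2}\le\frac2\Xi\quad(\operatorname{Re}s\ge-\alpha/2),\qquad 1-|b(0)|^2\le\frac{4a\alpha}{(a+\alpha)^2}\le\frac{4\alpha}\Xi.$$

Since $r\le2^m$ and $\alpha\le4m2^m$, it follows that $|B_0(0)|\ge\frac12$. Also, $\psi=(B_0-B_0(0))/s$ satisfies $|\psi|\le3r/\Xi$ on the line carrying $\mu_D$. For $f\in\mathcal W_\alpha$, (12) and Lemma 3.3 give

$$\|X(s\psi B_1f)\|_{\mathcal Y}^2\le C2^m\!\int w\,\|\Gamma_1(\tau)(\psi B_1f)\|^2d\tau\le\frac{C2^m(1+\kappa)^2}{\varepsilon^2}\int|\psi f|^2d\mu_D\le C\|f\|_\nu^2.$$

As $B_0(0)B_1=B-s\psi B_1$, the bound (14) also holds for $B_1$. We replace $B$ by $B_1$. Whether or not $\kappa$ is finite, Lemma 2.2 now gives $\|\Pi\|\le C\Lambda$, where $\Pi=0$ if $B=1$.

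*Step 2: lifting.* Apply Theorem 2.1(b) to $f\mapsto X(Bf)$ and the quotient map $\pi$. The lifted map has the form $f\mapsto(Yf,(\Delta_jf)_j)$ with $\Delta_j\in H^\infty$, and

$$Yf=X(Bf)-\mathbf X(\Delta_jf)_j,\qquad \|Yf\|_{\mathcal Y}\le C\|f\|_\nu,\qquad \|\Delta_j\|_\infty\le C/\lambda.\tag{15}$$

*Step 3: division.* The $\Delta_j$ are small but need not lie in $\mathcal K_B$. Consider the Banach space of series $U(\tau)=\sum_{l\in\mathbb Z}e^{il\theta\tau}U_l$ with norm $\sum_le^{|l|/m}\|U_l\|_\infty$. Let $\Pi$ act on it termwise, and define

$$(\mathcal DU)(\tau)=\sum_{j,l}e^{i(j+l)\theta\tau}(\Delta_jU_l)(\cdot+ij\theta).$$

Then $\|\mathcal D\|\le Cm/\lambda=C/(C_1\Lambda)$. Fix $C_1$ so large that $(1+\|\Pi\|)\|\mathcal D\|\le\frac1{16}$. The equation

$$U=1+B^{-1}(\mathcal DU-\Pi\mathcal DU)$$

then has a solution with $\|U\|\le2$. The function $\phi=\Pi\mathcal DU$ takes values in $\mathcal K_B$, has norm at most $\frac18$, and satisfies $B-\phi=BU-\mathcal DU$. By (15),

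$$\Gamma(\tau)(B-\phi(\tau))=\sum_le^{il\theta\tau}(YU_l)(\tau)\quad\text{for a.e. }\tau\in D.$$

Since $\|U_l\|_\nu\le|\nu|^{1/2}\|U_l\|_\infty$, we obtain

$$\int_D\|\Gamma(\tau)(B-\phi(\tau))\|^2d\tau\le C\ell|\nu|.\tag{16}$$

*Step 4: truncation.* The function $\phi$ is holomorphic on $|\operatorname{Im}\tau|<1/(m\theta)=16/\alpha$, with $\|\phi(\tau)\|_\infty\le\frac18$. Split $D$ into $4m$ intervals of length $1/\alpha$. On the one starting at $t_0$,

$$\phi(\tau)=\sum_{i\ge0}(\alpha(\tau-t_0))^i\phi_i,\qquad \|\phi_i\|_\infty\le\tfrac1816^{-i}.$$

Keeping the terms $i\le m$ gives an annihilator. The discarded part has norm at most $16^{-m}$. Since $\|\Gamma(\tau)f\|\le C\varepsilon^{-1}|\nu|^{1/2}\|f\|_\infty$ on $D$, the bound (16) persists. ∎

We can now cover a whole period.

**Theorem 3.8.** *Under (4), there is a $T$-periodic partition refining the windows, with at most $CN\Lambda^2m^{11}$ intervals per period, whose intervals carry annihilators of order $3r/2$ and degree $m$. Their total residual per period is at most $CT\varepsilon^2$.*

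*Proof.* In each window, start with the dyadic intervals of the largest length not exceeding $1/K$. Keep the regular ones and bisect the others. Continue down to the smallest dyadic length that is at least $2^{-m}$.

There are at most $m$ levels, so by Lemma 3.5 at most $CKm^3$ intervals are kept. They are disjoint. By Lemma 3.7 and (11), their total residual is at most

$$C\sum_D\Big(|D|\,\varepsilon_I^2+\int_Dd_\tau(1)^2d\tau+\eta^2\varepsilon_I^2\Big)\le C(1+Km^3\eta^2)\,\varepsilon_I^2\le C\varepsilon_I^2.$$

At the last level, at most $CKm^2$ irregular intervals remain. By (6), their total length is at most $C\varepsilon^2$. On them take $F=1$. Since $\|\Gamma(\tau)1\|^2\le C\varepsilon^{-2}\varepsilon_I^2$ on $I$, they add at most $C\varepsilon_I^2$ to the residual.

Each window now has at most $CKm^4\le C\Lambda^2m^{11}$ intervals. Sum over the windows and use (7). ∎

## 4. Simultaneous Reduction of States and Harmonics

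### 4.1. From Annihilators to Reduced Models

Each annihilator defines a small filter that is restarted from zero on its interval. The filter reproduces the output on that interval, and its final state determines the later output, both up to the residual. Below, $1_J$ denotes restriction to $J$ and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

**Lemma 4.1.** *Let $F$ be an annihilator of order $k$, degree $m$ and residual $\varrho$ on $J=[t_0,t_1]$. There is a filter $\dot{\mathbf x}=\mathbf A_J(t)\mathbf x+\mathbf b_J(t)u$, $\mathbf x(t_0)=0$, of order at most $k$, with polynomial coefficients of degree at most $m$, and a linear map $\mathbf x\mapsto\mathsf k_{\mathbf x}\in\mathsf L_2$ of norm at most one, with the following properties.*

*(a) $\|\mathbf x(t)\|\le C\|u\|_{L^2(J)}$ for $t\in J$.*

*(b) The map taking $u$ to $\int_0^\infty g(t,t-\rho)\,\mathsf k_{\mathbf x(t)}(\rho)\,d\rho$, $t\in J$, is within $C\sqrt\varrho$ of $1_J\mathcal G1_J$ in Hilbert–Schmidt norm.*

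*(c) Let $P_J$ be the orthogonal projection of $L^2(J)$ whose kernel is $\{u:\mathbf x(t_1)=0\}$. Then $\|1_{(t_1,\infty)}\mathcal G(1_J-P_J)\|_{HS}\le C\sqrt\varrho$.*

*If all $\phi_i$ vanish, then $\mathbf A_J$ and $\mathbf b_J$ are constant.*

*Proof.* Take a lossless realization

$$B(s)=1-\boldsymbol\beta^*(s+\alpha-\mathbf A_0)^{-1}\boldsymbol\beta,\qquad \mathbf A_0+\mathbf A_0^*+\boldsymbol\beta\boldsymbol\beta^*=0,$$

with $\mathbf A_0$ Hurwitz. Both $(\boldsymbol\beta^*,\mathbf A_0)$ and $(\boldsymbol\beta^*,\mathbf A_0^*)$ have observability Gramian $\mathbf I$. Write $\phi_i=\boldsymbol\beta^*(s+\alpha-\mathbf A_0)^{-1}\mathbf x_i$, and put

$$\mathsf k_{\mathbf x}(\rho)=\boldsymbol\beta^*e^{(\mathbf A_0-\alpha)\rho}\mathbf x,\qquad \mathbf b_J(t)=\boldsymbol\beta+\sum_ip_i(t)\mathbf x_i.$$

Then $\|\mathsf k_{\mathbf x}\|\le\|\mathbf x\|$, and $1-F(\tau)$ is the Laplace transform of $\mathsf k_{\mathbf b_J(\tau)}$. Define the filter by

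$$\dot{\mathbf x}=(\alpha-\mathbf A_0)\mathbf x+\mathbf b_J(t)v,\qquad v=u-\boldsymbol\beta^*\mathbf x.\tag{17}$$

We first bound $v$. Multiply all signals by $e^{-\alpha(t-t_0)}$, which changes their norms on $J$ by at most a factor $e$. Equation (17) becomes

$$\dot{\mathbf x}=\mathbf A_0^*\mathbf x+\boldsymbol\beta u+\sum_i\mathbf x_ip_iv.$$

Hence $v=\Theta u-\sum_iH_i(p_iv)$, where $\Theta(s)=1-\boldsymbol\beta^*(s-\mathbf A_0^*)^{-1}\boldsymbol\beta$ is all-pass and

$$H_i(s)=\boldsymbol\beta^*(s-\mathbf A_0^*)^{-1}\mathbf x_i=-\Theta(s)\,\phi_i(-s-\alpha).$$

The stable system $H_i$ therefore has gain $\|\phi_i\|_\infty$, and $\|v\|\le\frac43\|u\|$. If all inputs are cut off at time $t$, the subsequent output $\boldsymbol\beta^*\mathbf x$ has $L^2$ norm $\|\mathbf x(t)\|$. So $\|\mathbf x(t)\|\le2\|u\|+\frac14\|v\|$. Undoing the scaling gives (a) and $\|v\|\le C\|u\|$.

Now extend the signals by zero before $t_0$. By (17), the $\tau$-derivative of $\mathsf k_{\mathbf x(\tau)}(\tau-\sigma)$ is $\mathsf k_{\mathbf b_J(\tau)}(\tau-\sigma)v(\tau)$. Hence, for $t'\in J$ and $\sigma\le t'$,

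$$u(\sigma)-\mathsf k_{\mathbf x(t')}(t'-\sigma)=v(\sigma)-\int_\sigma^{t'}\mathsf k_{\mathbf b_J(\tau)}(\tau-\sigma)\,v(\tau)\,d\tau.$$

Given $t\ge t_0$, take $t'=\min\{t,t_1\}$, multiply by $g(t,\sigma)$, and integrate over $\sigma\le t'$. This gives

$$(\mathcal Gu)(t)-\int_0^\infty g(t,t'-\rho)\,\mathsf k_{\mathbf x(t')}(\rho)\,d\rho=\int_{t_0}^{t'}\big[\Gamma(\tau)F(\tau)\big](t-\tau)\,v(\tau)\,d\tau.$$

On the right, an operator of Hilbert–Schmidt norm $\sqrt\varrho$ is applied to $v$. Taking $t\in J$ gives (b). Taking $t>t_1$ and $\mathbf x(t_1)=0$ gives (c). ∎

The next lemma joins these filters. It uses the reference model only to pass information from one interval to later ones.

**Lemma 4.2.** *Assume (4) and $2^{-m}\le\varepsilon$. Let a $T$-periodic partition with $n$ intervals per period refine the windows. Suppose that its intervals $J$ carry annihilators for $\mathcal G$, and the intervals $-J$ carry annihilators for $\mathcal G^\top$. Let all have order $k$ and degree $m$, with total residual $T\varrho$ per period.*

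*Then there is a model of order at most $2k+r$, within $C(\varepsilon+\sqrt\varrho)$ of $\mathcal G$, whose coefficients are piecewise polynomials of degree at most $m$ with $2n$ pieces per period. If all $\phi_i$ vanish, its $\mathbf A$ and $\mathbf b$ are piecewise constant.*

*Proof.* Write $\mathcal G=\mathcal G_d+\mathcal G_f$ with $\mathcal G_d=\sum_J1_J\mathcal G1_J$, and split $\widetilde{\mathcal G}$ in the same way. For any LTP system, $T$ times its squared norm is the sum of the squared Hilbert–Schmidt norms of its blocks, taken over one period of block columns or of block rows.

*The diagonal part.* Use the filters of Lemma 4.1. In (b), replace the $\mathsf L_2$-valued function $t\mapsto g(t,t-\cdot)$ by its Taylor polynomial of degree $m$ at the center of the window. By (10) and Cauchy's estimates, the squared error on the window is at most $C4^{-m}\int w(t)\|g(t,t-\cdot)\|^2dt$. Together with (a) and (b), this gives a block diagonal system $\widehat{\mathcal G}_d$ with polynomial output vectors and

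$$\|\mathcal G_d-\widehat{\mathcal G}_d\|\le C(\sqrt\varrho+2^{-m}).$$

*The remaining part.* With $\mathcal P=\bigoplus P_J$, property (c) gives $\|\mathcal G_f-\mathcal G_f\mathcal P\|\le C\sqrt\varrho$.

Let $(\mathbf A',\mathbf b')$ be the filter for $\mathcal G^\top$ on $-J$. After time reversal, the kernels of the linear functionals of its final state are the functions

$$t\mapsto\mathbf b'(-t)^T\mathbf z(t),\qquad \dot{\mathbf z}=\mathbf A'(-t)^T\mathbf z,\qquad t\in J.\tag{18}$$

Let $P'_J$ be the orthogonal projection onto this space, and put $\mathcal P'=\bigoplus P'_J$. Property (c) for $\mathcal G^\top$ gives $\|\mathcal G_f-\mathcal P'\mathcal G_f\|\le C\sqrt\varrho$. Since $\|\mathcal G_f-\widetilde{\mathcal G}_f\|\le3\varepsilon$,

$$\|\mathcal G_f-\mathcal P'\widetilde{\mathcal G}_f\mathcal P\|\le C(\varepsilon+\sqrt\varrho).$$

*A realization with jumps.* We realize $\widehat{\mathcal G}_d+\mathcal P'\widetilde{\mathcal G}_f\mathcal P$ with three groups of states. These are the filter state $\mathbf x$, the state $\mathbf z$ of (18), and a vector $\tilde{\mathbf x}\in\mathbb C^r$ that is constant on each interval. The first two are padded to dimension $\lfloor k\rfloor$.

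On $J=[t_0,t_1]$, the vector $\tilde{\mathbf x}$ holds the state that $\widetilde{\mathcal G}$ has at $t_0$ under the input $\mathcal Pu$. Because $P_Ju$ is a linear function of $\mathbf x(t_1)$, the update at $t_1$ has the form

$$\tilde{\mathbf x}^+=\widetilde{\boldsymbol\Phi}(t_1,t_0)\tilde{\mathbf x}+\mathbf K_J\mathbf x,\qquad \mathbf z^+=\mathbf L_J\tilde{\mathbf x}^+,\qquad \mathbf x^+=0.$$

Here $\widetilde{\boldsymbol\Phi}$ is the transition matrix of $\widetilde{\mathcal G}$. The matrix $\mathbf L_J$ is chosen so that, on the next interval $J'$, (18) equals $P'_{J'}$ applied to the free response of $\widetilde{\mathcal G}$ from $\tilde{\mathbf x}^+$. The output is the sum of the filter output and (18).

The monodromy matrix, taken just after a jump, maps into the subspace $\{\mathbf x=0,\ \mathbf z=\mathbf L_J\tilde{\mathbf x}\}$. On that subspace it acts as the monodromy matrix of $\widetilde{\mathcal G}$. Its spectral radius is therefore less than one.

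*Removing the jumps.* Approximate each jump matrix by an invertible matrix $e^{\mathbf S}$. On an interval of length $\zeta$ following the jump, replace the coefficients by $(\mathbf S/\zeta,0,0)$. As $\zeta$ and the matrix perturbations tend to zero, the monodromy matrices converge and the impulse responses converge almost everywhere. The resulting models are thus eventually stable, and their impulse responses have a common exponentially decaying bound. Dominated convergence gives convergence in $\mathsf H_2$. This step doubles the number of pieces. ∎

### 4.2. The Approximation Theorems

We are now ready for the main result.

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. Let $\mathcal G\ne0$ be a SISO LTP system with finite $\mathsf H_2$ norm and stiffness $\kappa\in[0,\infty]$. Let $r,N\ge1$ be integers, let $0<\varepsilon\le\frac12$, and suppose that*

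$$e_r(\mathcal G)\le\varepsilon\|\mathcal G\|,\qquad \delta_N(\mathcal G)\le\varepsilon\|\mathcal G\|.$$

*Put $L=\log(r/\varepsilon)$. Then there is an exponentially stable $T$-periodic model $\widehat{\mathcal G}$ of order at most $4r$ with*

$$\|\mathcal G-\widehat{\mathcal G}\|\le C\varepsilon\|\mathcal G\|,$$

*whose coefficients are piecewise polynomials of degree at most $CL$ with at most*

$$CNL^{11}\min\{r,\;L+\log(1+\kappa)\}^2$$

*pieces per period. If $\mathcal G$ is real, the same holds for a real model of order at most $8r$.*

*Proof.* Rescale time so that $N\omega_0=1$, and normalize $\|\mathcal G\|=1$. Neither step changes relative errors or $\kappa$. Choose a model $\widetilde{\mathcal G}$ of order $r$ with error at most $2\varepsilon$. Replace $\mathcal G$ by its truncation to $|k|\le N$, at a cost of at most $\varepsilon$.

For the truncated system, $\|\partial_tg\|\le\kappa\omega_0\le\kappa$ and $\|(\partial_t+\partial_\tau)g\|\le1$. So (4) holds for $(\mathcal G,\widetilde{\mathcal G})$ and for $(\mathcal G^\top,\widetilde{\mathcal G}^\top)$.

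Apply Theorem 3.8 to both pairs. Reflect the second partition and pass to the common refinement. An annihilator restricts to an annihilator on any subinterval, so the total residuals are unchanged. Lemma 4.2 with $k=3r/2$ gives $\widehat{\mathcal G}$.

If $\mathcal G$ is real, taking the real part of the impulse response of $\widehat{\mathcal G}$ does not increase the error. That real part is realized by the real and imaginary parts of the state. ∎

In (17) and (18), the time-varying part of the state matrix is a polynomial vector times a constant vector. Each piece of $\widehat{\mathcal G}$ is therefore specified by $O(r^2+rL)$ numbers.

If a logarithmic factor in the order is acceptable, the number of pieces becomes much smaller.

**Theorem 4.4.** *Under the hypotheses of Theorem 4.3, there is a model of order at most $Cr\log(1/\varepsilon)$ with error at most $C\varepsilon\|\mathcal G\|$ and $14N$ pieces per period. On each piece, $\mathbf A$ and $\mathbf b$ are constant and $\mathbf c$ is a polynomial of degree at most $C\log(1/\varepsilon)$.*

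*Proof.* Reduce to (4) as before. Take $m=\lceil2\log_2(1/\varepsilon)\rceil$ and $\alpha=1$. On a window, let $\nu$ be the weight of Lemma 3.3 with $v=0$. Define $X$, $\mathcal Y$ and $T_\rho$ as in Section 3.3, with $e^{-|\tau|}$ in place of $w_D$. By (8) and Cauchy–Schwarz,

$$\|Xf\|_{\mathcal Y}^2\le C\sum_j\big(e^{-|\cdot|}*|\Psi|\big)(t_j)\,\|\Gamma(t_j)f\|^2.$$

Splitting the convolution at $|\tau|=|t_j|/2$ shows that it is at most $Cw(t_j)$, and at most $C2^{-m}w(t_j)$ if $|t_j|>4m$. Impose $\Gamma(t_j)f\perp O_{t_j}$ for $|t_j|\le4m$ and apply Lemma 3.2. This gives

$$\|Xf\|_{\mathcal Y}^2\preceq_{Crm}C\|f\|_\nu^2.$$

Theorem 2.1(a), with $f=1$, yields a Blaschke product $B$ of degree at most $Crm$ with $\int_I\|\Gamma(\tau)B\|^2d\tau\le C\varepsilon_I^2$.

Split each window into seven equal intervals and take $F=B$ on each. Do the same for $\mathcal G^\top$. Then (7) and Lemma 4.2 complete the proof. ∎

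## 5. A Lower Bound for Floquet–Fourier Models

The reduced models of [1] have a constant state matrix, and their input and output vectors have finitely many Fourier coefficients. We show that no analogue of Theorem 4.3 with a bound independent of stiffness holds for such models. The statement allows any choice of Floquet exponents and any selection of frequencies.

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $r,N,n_F\ge1$ be integers, let $0<\varepsilon\le\frac12$, and suppose that $cN\ge\log(1/\varepsilon)$. There is a real model $\mathcal G\neq0$, depending on these parameters, with*

$$\delta_N(\mathcal G)=0,\qquad e_r(\mathcal G)\le\varepsilon\|\mathcal G\|,$$

*such that $\|\mathcal G-\mathcal F\|\ge\frac12\|\mathcal G\|$ for every model $\mathcal F$ that has order at most $crN/\log(1/\varepsilon)$, a constant state matrix, and an output vector with at most $n_F$ nonzero Fourier coefficients.*

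*Proof.* Take $T=2\pi$. Let $p$ be the least integer with $8\pi4^{-p}\le\varepsilon^2/2$, and put $n=\lfloor N/p\rfloor$. For small $c$ we have $n\ge1$ and $rn/2\ge crN/\log(1/\varepsilon)$. Define

$$a(t)=\Big(\frac{\sin((2n+1)t/2)}{(2n+1)\sin(t/2)}\Big)^p.$$

This trigonometric polynomial has degree $np\le N$. Bernstein's inequality gives $a\ge\frac12$ for $|t|\le1/(2np)$, while $|a(t)|\le(\pi/(2n|t|))^p$ for $0<|t|\le\pi$. So at most a fraction $8\pi4^{-p}\le\varepsilon^2/2$ of the integral of $a^2$ over $[-\pi,\pi]$ lies outside $|t|\le\pi/n$. Let $\bar a^2$ be the mean of $a^2$, and put $a_j(t)=a(t-2\pi j/n)$.

For a large parameter $\varkappa$, and for $1\le i\le r$ and $1\le j\le n$, put

$$\gamma_{ij}=\varkappa^{(j-1)r+i},\qquad \varphi_{ij}(\rho)=\sqrt{2\gamma_{ij}}\,e^{-\gamma_{ij}\rho},\qquad h(\tau)=\sum_{i,j}a_j(\tau)\varphi_{ij}.$$

This defines a real model $\mathcal G$ of order $rn$ with $\delta_N(\mathcal G)=0$. As $\varkappa\to\infty$, the Gram matrix of the $\varphi_{ij}$ tends to the identity, so $\|\mathcal G\|^2\to rn\bar a^2$.

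*A model of order $r$.* On the interval $|t-2\pi j/n|<\pi/n$, use

$$\dot x_i=-\gamma_{ij}x_i+a_j(t)u,\qquad y=\sum_i\sqrt{2\gamma_{ij}}\,x_i.$$

The free response of the state $x_i$ always has energy $|x_i|^2$. For $\tau$ inside the $j$th interval, the response to an impulse at $\tau$ is therefore uniformly bounded and differs from $a_j(\tau)\sum_i\varphi_{ij}$ by $o(1)$. By dominated convergence, the squared error is at most $\frac12\varepsilon^2rn\bar a^2+o(1)$. Hence $e_r(\mathcal G)\le\varepsilon\|\mathcal G\|$ for large $\varkappa$.

*Models with a constant state matrix.* Let $\mathcal F=(\mathbf Q,\mathbf b(t),\mathbf c(t))$ be as in the statement, of order $k\le rn/2$. All of its responses $\rho\mapsto\mathbf c(\tau+\rho)^Te^{\mathbf Q\rho}\mathbf b(\tau)$ lie in one translation-invariant space $\mathcal E$ of exponential polynomials, with $\dim\mathcal E\le kn_F$. The real parts of its exponents $-\sigma$ take at most $k$ values. The standard formula for projection onto such a space gives, counting multiplicities,

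$$\|P_{\mathcal E}\varphi_{ij}\|^2=1-\prod_\sigma\Big|\frac{\gamma_{ij}-\sigma}{\gamma_{ij}+\bar\sigma}\Big|^2\le\sum_\sigma\frac{4\gamma_{ij}\operatorname{Re}\sigma}{(\gamma_{ij}+\operatorname{Re}\sigma)^2}.$$

Each value of $\operatorname{Re}\sigma$ is strictly within a factor $\sqrt\varkappa$ of at most one $\gamma_{ij}$. For all but at most $k$ pairs $(i,j)$, the right side is thus at most $4kn_F/\sqrt\varkappa$. The mean of $\|P_{\mathcal E}h(\tau)\|^2$ is then at most $k\bar a^2+o(1)$, uniformly in $\mathcal F$. It follows that

$$\|\mathcal G-\mathcal F\|^2\ge(rn-k)\bar a^2-o(1)\ge\big(\tfrac12-o(1)\big)\|\mathcal G\|^2.$$

Taking $\varkappa$ large finishes the proof. ∎

For these same systems, Theorem 4.3 gives relative error $C\varepsilon$ with $4r$ states and at most $CNr^2L^{11}$ pieces, whatever the values of $n_F$ and $\varkappa$.

## 6. Conclusions

For SISO LTP systems in the $\mathsf H_2$ norm, low order and a short description of the coefficients can be attained in one model. The price is a constant factor in order and error, and polylogarithmic factors in the data per coefficient. In Floquet–Fourier form with a bounded number of Fourier coefficients, the order can instead grow by a factor proportional to $N/\log(1/\varepsilon)$, and no selection of coefficients prevents this.

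The construction starts from a reference model that is assumed given, and we make no claim about its computational cost. The constant $C$ and the exponent $11$ have not been optimized. The coefficients may be discontinuous, and the state matrix may be large on the short intervals that replace the jumps. An efficient algorithm with the guarantee of Theorem 4.3, and a version for several inputs and outputs, are not provided here.

## References

1. C.C. Magruder, S. Gugercin and C.A. Beattie, *Linear time-periodic dynamical systems: An $\mathsf H_2$ analysis and a model reduction framework*, arXiv:1706.03248 (2017).
2. N.M. Wereley and S.R. Hall, *Frequency response of linear time periodic systems*, Proc. 29th IEEE Conf. Decision and Control, 1990, pp. 3650–3655.
3. J. Zhou and T. Hagiwara, *$\mathcal H_2$ and $\mathcal H_\infty$ norm computations of linear continuous-time periodic systems via the skew analysis of frequency response operators*, Automatica 38 (2002), pp. 1381–1387.
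4. H. Sandberg, E. Möllerstedt and B. Bernhardsson, *Frequency-domain analysis of linear time-periodic systems*, IEEE Trans. Automat. Control 50 (2005), pp. 1971–1983.
5. J. Roychowdhury, *Reduced-order modeling of time-varying systems*, IEEE Trans. Circuits Syst. II 46 (1999), pp. 1273–1288.
6. S. Bender and C. Beattie, *Partial Floquet transformation and model order reduction of linear time-periodic systems*, arXiv:2508.00221 (2025).
7. H. Sandberg and A. Rantzer, *Balanced truncation of linear time-varying systems*, IEEE Trans. Automat. Control 49 (2004), pp. 217–229.
8. N. Lang, J. Saak and T. Stykel, *Balanced truncation model reduction for linear time-varying systems*, Math. Comput. Model. Dyn. Syst. 22 (2016), pp. 267–281.
9. A. Padovan and C.W. Rowley, *Continuous-time balanced truncation for time-periodic fluid flows using frequential Gramians*, arXiv:2208.13245 (2022).
10. P. Dewilde and A.-J. van der Veen, *Time-Varying Systems and Computations*, Kluwer, 1998.
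11. K. Das, S. Krishnaswamy and S. Majhi, *An iterative scheme for finite horizon model reduction of continuous-time linear time-varying systems*, arXiv:2309.00921 (2023).
12. D. Kressner and H.Y. Lam, *Randomized low-rank approximation of parameter-dependent matrices*, arXiv:2302.12761 (2023).
13. C. Foias and A.E. Frazho, *The Commutant Lifting Approach to Interpolation Problems*, Birkhäuser, 1990.
14. K. Glover, *All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds*, Internat. J. Control 39 (1984), pp. 1115–1193.
15. M.Sh. Birman and M.Z. Solomyak, *Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$*, Math. USSR-Sb. 2 (1967), pp. 295–317.
16. H. Grauert and R. Remmert, *Coherent Analytic Sheaves*, Springer, 1984.
17. T. Wolf, H.K.F. Panzer and B. Lohmann, *Sylvester equations and a factorization of the error system in Krylov-based model reduction*, Proc. MATHMOD, Vienna, 2012.
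18. V.M. Adamyan, D.Z. Arov and M.G. Krein, *Analytic properties of the Schmidt pairs of a Hankel operator and the generalized Schur–Takagi problem*, Mat. Sb. 86(128) (1971), pp. 34–75.
19. S.R. Treil, *The Adamyan–Arov–Krein theorem: Vectorial variant*, J. Soviet Math. 37 (1987), pp. 1297–1306.
20. B. Sz.-Nagy and C. Foias, *Harmonic Analysis of Operators on Hilbert Space*, North-Holland, 1970.
21. N. Wiener and P. Masani, *The prediction theory of multivariate stochastic processes, I*, Acta Math. 98 (1957), pp. 111–150.
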